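\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Growth Rates of Periodically Stable\\ Linear Inclusion Systems of Sturmian Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two real nonsingular $d$-by-$d$ matrices all of whose products have spectral radius less than one, let $g(n)$ be the largest norm of a product of at most $n$ factors. Dai, Huang, Huang and Xiao proved that $g$ is bounded for $d\le3$ and at most linear for $d=4,5$. We study what lies between these bounds for \emph{$\gamma$-Sturmian} pairs: those for which the products containing any fixed word foreign to the Sturmian sequences of irrational slope $\gamma$ have spectral radii bounded by a constant less than one. If $d=4$ and $\gamma$ is badly approximable, then $g(n)$ has one of the orders
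\[
n,\qquad \frac n{\log n},\qquad \frac n{(\log n)^2},\qquad \log n,
\]
or else $g(n)=O(\log\log n)$. The four orders occur for every such $\gamma$, and the order $\log\log n$ occurs for $\gamma=\sqrt2-1$. For $d=4$ and any irrational $\gamma$, the exponent $\limsup\log g(n)/\log n$ of a $\gamma$-Sturmian pair is $0$ or $1$. We also show that for $d=5$ and badly approximable $\gamma$ it takes every value in between.
\end{abstract}

\section{Introduction}\label{sec1}

A switched linear system may be asymptotically stable under every periodic switching law and still have unbounded trajectories. In their study of chaotic switching, Dai, Huang, Huang and Xiao \cite{DHHX} bounded the speed of such trajectories and showed that they first appear in dimension four. Here we ask which speeds occur in that dimension. For the systems built on Sturmian switching laws, the answer is a short list with wide gaps.

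\subsection{Basic concept}

Let $S_0,S_1\in\mathrm{GL}(d,\mathbb R)$, and consider the inclusion system
\begin{equation}\label{sys}
z_n\in\{S_0,S_1\}z_{n-1},\qquad z_0\in\mathbb R^d,\ n\ge1.
\end{equation}
For a binary word $w=w_1\dotsm w_n$, let $|w|$ be its length, $|w|_a$ its number of letters $a$, and $S_w=S_{w_n}\dotsm S_{w_1}$. The \emph{growth function} of System (\ref{sys}) is
\[
g(n)=\max_{0\le|w|\le n}\|S_w\|.
\]
The system is \emph{periodically stable} if $\rho(S_w)<1$ for every nonempty $w$, where $\rho$ is the spectral radius. In that case \cite[Lemma~4.3]{DHHX} gives
\begin{equation}\label{dhhx}
g(n)=O(n^{\lfloor d/2\rfloor-1})\qquad(d\ge2).
\end{equation}
There are periodically stable planar pairs $(F_0,F_1)$ whose joint spectral radius $\lim_n\max_{|w|=n}\|F_w\|^{1/n}$ is one \cite{BM,BTV,Koz,HMST}. From such a pair, \cite[Remark~4.7]{DHHX} obtains linear growth in dimension four by tensoring with a Jordan block. Larger Jordan blocks attain the exponent in (\ref{dhhx}) in every even dimension, and hence in every dimension. What remains is to describe the rates below this bound.

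Fix an irrational $\gamma\in(0,1)$. A word is \emph{admissible} if each of its factors $v$ satisfies $\bigl||v|_1-\gamma|v|\bigr|<1$. The admissible words are the factors of the Sturmian sequences of slope $\gamma$; see \cite[Chapter~2]{Lot}.

\begin{defn}\label{def}
A pair $(S_0,S_1)$ of nonsingular real matrices is \emph{$\gamma$-Sturmian} if, for every inadmissible word $v$,
\[
\sup\{\rho(S_w):\ v\text{ is a factor of }w\}<1.
\]
\end{defn}

Such a pair is periodically stable, because high powers of a nonempty word are inadmissible. For a block triangular pair the condition concerns only the diagonal blocks, so the coupling between them is arbitrary.

The definition is modelled on the planar examples just mentioned, whose optimal switching laws are Sturmian; see also \cite{MS,JP,Las,Gao}. It asks for more uniformity than a statement about maximizing measures, so we verify it directly. Proposition~\ref{exist} does this, for every $\gamma$, for suitable multiples of $\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$ and $\bigl(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr)$, which are the matrices used in \cite{DHHX}, and for a three-parameter family containing them.

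\subsection{Main statements}

We write $f\asymp f'$ when $f/f'$ eventually lies between two positive constants. Recall that $\gamma$ is \emph{badly approximable} if its partial quotients are bounded.

\begin{theorem}\label{gap}
Let $(S_0,S_1)$ be a $\gamma$-Sturmian pair of $4\times4$ matrices.
\begin{enumerate}
\item[$(1)$] Either $g(n)=O(\log n)$, or $\limsup_{n\to\infty}g(n)(\log n)^2/n>0$.
\item[$(2)$] If $\gamma$ is badly approximable, then exactly one of the following holds:
\[
g(n)\asymp n,\quad g(n)\asymp\frac n{\log n},\quad g(n)\asymp\frac n{(\log n)^2},\quad g(n)\asymp\log n,\quad g(n)=O(\log\log n).
\]
\end{enumerate}
\end{theorem}

No entry can be removed from this list, and the last bound is attained.

\begin{theorem}\label{rates}
Let $\gamma$ be badly approximable, and let $(F_0,F_1)$ be a planar pair given by Proposition~\ref{exist}. The pairs
\[
S_a=\begin{pmatrix}F_a&F_aX_a\\0&\pm F_a\end{pmatrix},\qquad a=0,1,
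\]
are $\gamma$-Sturmian and grow as follows, for suitable real $\beta_0,\beta_1$ in each of the last two rows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|l}
\text{sign}&X_a&\text{order of }g(n)\\\hline
+&I&n\\
-&aI&n/\log n\\
+&(a-\gamma)I&n/(\log n)^2\\
+&\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)-\beta_aI&\log n\\
-&\bigl(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\bigr)-\beta_aI&\log\log n,\quad\text{if }\gamma=\sqrt2-1
\end{array}
\]
\end{theorem}

The first row is the example of \cite{DHHX}. Although (\ref{dhhx}) is the same in dimensions four and five, the gap does not survive the extra dimension.

\begin{theorem}\label{five}
For every badly approximable $\gamma$ and every $\alpha\in(0,1)$, there is a $\gamma$-Sturmian pair of $5\times5$ matrices with $\limsup_{n\to\infty}\log g(n)/\log n=\alpha$.
\end{theorem}

Let us compare these results with those known without periodic stability. Morris \cite{Mo24} proved that a finite planar system is either bounded or grows at least linearly. Protasov and Jungers \cite{PJ} found the exponent $1/3$ in dimension three, and Varney and Morris \cite{VM} found further fractional exponents. Morris \cite{Mo22} obtained growth that oscillates between almost bounded and almost linear. Recently Colbrook and Stepaniants \cite[Theorem~3.1]{CS} realized every order $n^\alpha$, $0<\alpha<1$, in dimension six.

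None of these examples is periodically stable. Tensoring with a planar pair as above makes them so, but in dimension at least six. Theorems~\ref{gap} and~\ref{rates} concern the smallest possible dimension, where they give exact logarithmic orders and exclude all fractional exponents in the Sturmian class. In Theorem~\ref{five} the exponent comes from two competing decay rates, an idea already used in \cite{CS}.

\subsection{Outline}

In Section~\ref{sec2} we measure how far a word is from being admissible by a list of \emph{defects}, each with a depth $m$. In Section~\ref{sec3} we show that such a defect costs a planar system an amount of order $\lambda^m$, for some $\lambda<1$. A word of length $n$ can therefore afford frequent defects only at depths of order at least $\log n$, and this is where the logarithms come from. Section~\ref{sec4} weighs the cost against the gain from the coupling and proves Theorem~\ref{gap}. Section~\ref{sec5} proves Theorems~\ref{rates} and~\ref{five}. The letters $c,C$ denote positive constants which may depend on the system and on $\gamma$.

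\section{Sturmian switching laws}\label{sec2}

This section contains the combinatorial tools. No matrices appear in it.

\subsection{The rotation model}

Let $t_j$ be the fractional part of $j\gamma$. Form a compact ordered space $Z$ from $[0,1]$ by splitting each $t_j$, $j\ne0$, into adjacent points $t_j^-<t_j^+$. Put $t_0^+=0$ and $t_0^-=1$. We omit the superscript when it does not matter. Let $I_0=[0,t_{-1}^-]$ and $I_1=[t_{-1}^+,1]$, and let $s=a$ on $I_a$. The rotation
\[
R\theta=\theta+\gamma-s(\theta),\qquad Rt_j^\pm=t_{j+1}^\pm,
\]
is a minimal homeomorphism of $Z$. It maps $I_0$ increasingly onto $[t_1^+,1]$, and $I_1$ increasingly onto $[0,t_1^-]$. We set
\[
c_m=s(t_{-m-1})=\lfloor(m+1)\gamma\rfloor-\lfloor m\gamma\rfloor,\qquad m\ge1.
\]

The word $s(\theta)s(R\theta)\dotsm s(R^{n-1}\theta)$ is called a \emph{future} of $\theta$ and a \emph{past} of $R^n\theta$. The words that arise are exactly the admissible ones. The points with a given future of length $n$ form one of the intervals cut out by $t_{-1},\dotsc,t_{-n}$. For pasts the cut points are $t_1,\dotsc,t_n$. The greatest length $\Delta(n)$ of these intervals tends to zero, and $\Delta(n)=O(1/n)$ if $\gamma$ is badly approximable.

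A scalar or vector function $f$ on $Z$ is \emph{H\"older} if its oscillation among points sharing a past and a future of length $n$ is exponentially small in $n$. Its jumps $[f]_j=f(t_j^+)-f(t_j^-)$ then decay exponentially in $|j|$. Pasts and futures of length $n$ divide $Z$ into only $2n+1$ intervals. Letting $n\to\infty$, we therefore get
\begin{equation}\label{jump}
f(\theta')-f(\theta)=\sum_{j\ne0:\ \theta\le t_j^-<t_j^+\le\theta'}[f]_j\qquad(\theta\le\theta').
\end{equation}
In particular $f$ has bounded variation and $\sum_{j\in\mathbb Z}[f]_j=0$.

Fix signs $\chi=(\chi_0,\chi_1)\in\{\pm1\}^2$, and write $\chi(w)=\prod_i\chi_{w_i}$.

\begin{lem}\label{cohom}
For every real H\"older function $f$ there are a H\"older function $u$ and $\beta=(\beta_0,\beta_1)\in\mathbb R^2$ such that
\begin{equation}\label{coh}
f(\theta)=u(\theta)-\chi_{s(\theta)}u(R\theta)+\beta_{s(\theta)}.
\end{equation}
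If $f$ is integer valued, then $u$ and $\beta$ can be taken integer valued.
\end{lem}

\begin{proof}
Solve $u_j-\chi_{s(t_j)}u_{j+1}=[f]_j$ for $j\ge1$ by summing from $+\infty$, and for $j\le-2$ by summing from $-\infty$. This gives exponentially decaying numbers $u_j$, $j\ne0$, which are integers if $f$ is integer valued. Put $u(\theta)=\sum_{j\ne0,\,t_j^+\le\theta}u_j$. Then $f-u+\chi_s\,u\circ R$ is H\"older and has no jumps except at $j=-1,0$. By (\ref{jump}) it is constant on $I_0$ and on $I_1$.
\end{proof}

If $\chi\ne(1,1)$, adding a constant to $u$ makes $\beta_a=0$ for some letter $a$ with $\chi_a=-1$. We always impose this normalization. A nonzero $\beta$ then has an \emph{order}
\[
\nu=\begin{cases}0&\text{if }\chi=(1,1)\text{ and }(1-\gamma)\beta_0+\gamma\beta_1\ne0,\\
1&\text{if }\chi\ne(1,1),\\
2&\text{if }\chi=(1,1)\text{ and }(1-\gamma)\beta_0+\gamma\beta_1=0.\end{cases}
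\]
We shall need the signed sums
\[
b(w)=\sum_{i=1}^{|w|}\chi(w_1\dotsm w_{i-1})\beta_{w_i},\qquad
\Sigma_n\psi(\theta)=\sum_{i=0}^{n-1}\chi\bigl(s(\theta)\dotsm s(R^{i-1}\theta)\bigr)\psi(R^i\theta).
\]

\begin{lem}\label{DK}
Let $\gamma$ be badly approximable and let $\psi$ have bounded variation. Put $\bar\psi=\int_0^1\psi$ if $\chi=(1,1)$, and $\bar\psi=0$ otherwise. Then $\Sigma_n\psi=n\bar\psi+O(\log n)$ uniformly on $Z$. The error is $O(1)$ along an increasing sequence of $n$ with bounded successive ratios.
\end{lem}

\begin{proof}
The Denjoy--Koksma inequality \cite[Chapter~VI]{Her} says that a sum of $q$ consecutive values of a function along an irrational rotation differs from $q$ times its mean by at most its variation, whenever $q$ is a convergent denominator. For a badly approximable rotation these denominators have bounded ratios, and every $n$ is a sum of $O(\log n)$ of them. This settles $\chi=(1,1)$.

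Otherwise the sign of the $i$th term is $(-1)^{\lfloor\theta+i\gamma\rfloor}$, $(-1)^{\lfloor\theta+i(\gamma+1)\rfloor}$ or $(-1)^i$, with one-sided values at split points. In the first two cases apply the inequality on $\mathbb R/2\mathbb Z$ to $(-1)^{\lfloor x\rfloor}\psi(x-\lfloor x\rfloor)$. In the third apply it to $\psi-\psi\circ R$ and $R^2$. These functions have mean zero, and $\gamma/2$, $(\gamma+1)/2$ and $2\gamma$ are badly approximable.
\end{proof}

\subsection{Locally admissible laws}

A word, or an infinite switching law, is \emph{$M$-admissible} if its factors of length at most $M$ are admissible. Let $p_k/q_k$ be the convergents of $\gamma$, and put
\[
M_k=q_k+q_{k+1}-1,\qquad
\mathcal F_k=\Bigl\{\frac{p_k}{q_k},\ \frac{p_{k+1}}{q_{k+1}},\ \frac{p_k+p_{k+1}}{q_k+q_{k+1}}\Bigr\}.
\]
Only large $k$ are considered. We recall two standard facts about $p/q\in\mathcal F_k$. The three vectors $(q-p,p)$ represent the three nonzero classes modulo $2$. Each $p/q$ is a best one-sided approximation: no $p'-q'\gamma$ with $1\le q'<q$ lies between $0$ and $p-q\gamma$.

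Define the periodic law $\sigma_{p/q}(i)=\lfloor ip/q\rfloor-\lfloor(i-1)p/q\rfloor$.

\begin{lem}\label{per}
For $p/q\in\mathcal F_k$ the law $\sigma_{p/q}$ is $M_k$-admissible. The law $\sigma_{p_k/q_k}$ is not $(M_k+1)$-admissible.
\end{lem}

\begin{proof}
A factor of length $n$ has $\lfloor np/q\rfloor$ or $\lceil np/q\rceil$ ones, and both values occur. So the law is $M$-admissible exactly when no fraction with denominator at most $M$ lies strictly between $p/q$ and $\gamma$. The fraction of least denominator strictly between $p_k/q_k$ and $p_{k+1}/q_{k+1}$ is their mediant, and it lies between $p_k/q_k$ and $\gamma$.
\end{proof}

\begin{lem}\label{drift}
Let $\beta\ne0$ have order $\nu$.
\begin{enumerate}
\item[(a)] For some $p/q\in\mathcal F_k$, every prefix $w$ of $\sigma_{p/q}$ satisfies $|b(w)|\ge c|w|/M_k^\nu-CM_k$.
\item[(b)] If $\gamma$ is badly approximable, every $M$-admissible word $w$ satisfies $|b(w)|\le C(|w|/M^\nu+M)$.
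\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\nu=0$ take $p_k/q_k$. For $\nu=2$, $b(w)$ is a nonzero multiple of $|w|_1-\gamma|w|$. The same fraction works, since $|p_k-q_k\gamma|>1/(M_k+1)$.

For $\nu=1$, choose $p/q\in\mathcal F_k$ whose period word $v$ has $\chi(v)=1$. Let $a$ be the letter with $\beta_a\ne0$, so that $\beta_{1-a}=0$ and $\chi_{1-a}=-1$. If $|v|_a$ were even, then $|v|_{1-a}$ would be even too, contrary to $\gcd(p,q)=1$. Hence $b(v)$ is an odd multiple of $\beta_a$, and $b(v^N)=Nb(v)$.

(b) Let $n=|w|$. We may assume that $M$ is large, $n\ge M$ and $\nu\ne0$.

For $\nu=1$, Lemma~\ref{DK} gives $q\in[cM,M]$ such that $b(v)=O(1)$ for all admissible $v$ of length $q$. Summing $\chi(w_1\dotsm w_i)\,b(w_{i+1}\dotsm w_{i+q})$ over $0\le i\le n-q$ gives $q\,b(w)=O(n+q^2)$.

For $\nu=2$, take a convergent $p/q$ with $q\in[cM,M/2]$. The future of $\theta$ of length $q$ has $p$ ones, unless $\theta$ lies in a fixed interval of length $|q\gamma-p|$, where it has $p\pm1$ ones. No orbit returns to that interval in fewer than $q$ steps. As $w$ is $2q$-admissible, at most $n/q+1$ of its windows of length $q$ are exceptional. Summing over the windows gives $q|w|_1=np+O(n/q+q^2)$. Hence $|w|_1-\gamma n=O(n/q^2+q)$.
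\end{proof}

\subsection{Defects of a word}

Given any word $w$ and any $\theta_0\in Z$, we force the rotation to follow $w$. Let $\theta_i'$ be the point of $I_{w_i}$ nearest to $\theta_{i-1}$ in the order of $Z$, and let $\theta_i=R\theta_i'$.

A \emph{defect} at step $i$ is a pair $(i,j)$, $j\ge1$, such that both points $t_{-j}^\pm$ lie in the closed interval between $\theta_{i-1}$ and $\theta_i'$. If $\theta_{i-1}\in I_{w_i}$ there is none. Otherwise $\theta_i'\in\{t_{-1}^\pm\}$, and $(i,1)$ is a defect. To a defect we attach
\begin{itemize}
\item its \emph{sign} $\varepsilon=(-1)^{w_i}$;
\item its \emph{origin} $i_*$, the least index in $[0,i-1]$ such that $w_{i_*+1}\dotsm w_{i-1}$ is a past of $t_{-j}$;
\item its \emph{depth} $m=j+(i-1-i_*)$.
\end{itemize}
Thus $w_{i_*+1}\dotsm w_{i-1}=c_{m-1}\dotsm c_j$, and $w_{i_*}\ne c_m$ if $i_*>0$. In a sum over defects, $\varepsilon$, $i_*$ and $m$ refer to the defect being summed. For $0<\lambda<1$ put
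\[
E_\lambda(w)=\sum_{\text{defects}}\lambda^m .
\]
Two counts follow from the definition of depth and will be used without comment. Each step has at most $m$ defects of depth $m$. In the whole word, at most $m(m+L)$ defects have depth $m$ and origin less than $L$.

\begin{lem}\label{defects}
\begin{enumerate}
\item[(a)] An admissible factor of $w$ ending at step $i$ is a past of $\theta_i$.
\item[(b)] If a factor $v$ is inadmissible, one of its steps has a defect of depth less than $|v|$.
\item[(c)] If $w$ is $M$-admissible, every defect with $i_*>0$ has $i-1-i_*\ge M-1$, and so $m\ge M$. If in addition the first $M$ letters form a future of $\theta_0$, all defects have $m\ge M$.
\item[(d)] Let $i_*>0$. If $\varepsilon=1$, then $t_{-m}<t_1^-$ and $\theta_{i_*}\ge t_1^+$. If $\varepsilon=-1$, then $t_{-m}>t_1^+$ and $\theta_{i_*}\le t_1^-$. If also $w$ is $M$-admissible and $i_*\ge M\ge2$, then $t_{-m}$ and $\theta_{i_*}$ are within $2\Delta(\lfloor M/2\rfloor)$ of $t_1$.
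\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $P$ be the interval of points with past $v$. If $va$ is admissible, then $P$ meets $I_a$, so the nearest point projection to $I_a$ maps $P$ into $P\cap I_a$. Induct on the length.

(b) Suppose not. If no step of $v$ has a defect, then $v$ codes an orbit segment. Otherwise let $i$ be its last step with a defect. Since $(i,1)$ has depth at least $|v|$, the letters of $v$ before step $i$ form a past of $\theta_i'$. The remaining letters form a future of $\theta_i'$. In both cases $v$ is admissible.

(c) If $i_*>0$ and $i-1-i_*\le M-2$, then $w_{i_*}\dotsm w_i$ is admissible. By (a), both $\theta_{i-1}$ and $\theta_i'$ have the past $w_{i_*}\dotsm w_{i-1}$. So does the intermediate point $t_{-j}$, contrary to the choice of $i_*$. Under the additional hypothesis all defects have $i>M$, which covers those with $i_*=0$.

(d) Let $\varepsilon=1$; the other case is symmetric. Then $\theta_{i-1}\ge t_{-j}^+$. Suppose that $\theta_n\ge t_{-l}^+$ and $w_n=c_l$. Then $\theta_n'\ge t_{-l-1}^+$, because $R$ is increasing on $I_{w_n}$. Hence $\theta_{n-1}\ge t_{-l-1}^+$, because the projection is monotone and fixes $t_{-l-1}^-$. By induction $\theta_{i_*}\ge t_{-m}^+$. These two points have different pasts of length one, so $t_1$ separates them.

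For the last claim let $N=\lfloor M/2\rfloor$. Some point $\theta$ has past $w_{i_*-N+1}\dotsm w_{i_*}$ and future $w_{i_*+1}\dotsm w_{i_*+N}$. By (a), it is within $\Delta(N)$ of $\theta_{i_*}$ and on the same side of $t_1$. By (c), it shares this future with $t_{-m}$, which is on the other side.
\end{proof}

For the lower bounds we need words in which a single depth dominates.

\begin{lem}\label{test}
Let $\gamma$ be badly approximable, and fix $\lambda,\delta\in(0,1)$. For large $k$ and $M=M_k$, there are $\theta_0$ and a prefix $w$ of $\sigma_{p_k/q_k}$ such that $|w|\le4M\lambda^{-M}$, $E_\lambda(w)\le2\delta$, and the following hold.
\begin{enumerate}
\item[(a)] At least $\frac12\delta\lambda^{-M}$ defects have depth $M$ and origin at least $M$. The origins of these \emph{main} defects are congruent modulo $q_k$.
\item[(b)] For each fixed $\mu\in[\lambda,1)$, the sum of $m\mu^m$ over all other defects is $o((\mu/\lambda)^M)$ as $k\to\infty$.
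\end{enumerate}
\end{lem}

\begin{proof}
Let $\theta_0$ have the first $M$ letters of the law as a future. By Lemmas~\ref{per} and~\ref{defects}(b),(c), all depths are at least $M$, and any $2M$ consecutive steps include a defect of depth $M$. Stop when $E_\lambda$ first reaches $\delta$. One step adds only $O(M\lambda^M)$, so the bounds on $|w|$ and $E_\lambda(w)$ hold.

The defects with $i_*<M$ contribute $o(1)$ to the sum in (b). The others have $|t_{-m}-t_1|\le C/M$ by Lemma~\ref{defects}(d). The same bound holds for $t_{-M}$, since $M+1=q_k+q_{k+1}$. Thus $(m-M)\gamma$ is within $C/M$ of an integer, which forces $m=M$ or $m\ge(1+c)M$. Depths of the latter kind contribute at most
\[
4M\lambda^{-M}\sum_{m\ge(1+c)M}m^2\mu^m=o\bigl((\mu/\lambda)^M\bigr).
\]
This proves (b), and the case $\mu=\lambda$ gives the count in (a).

By Lemma~\ref{defects}(c), a main defect has $j=1$, so its origin is followed by the fixed word $c_{M-1}\dotsm c_1$. This word has length at least $q_k$, the least period of the law. Hence it determines $i_*$ modulo $q_k$.
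\end{proof}

\section{Planar Sturmian systems}\label{sec3}

This section computes the cost of a defect for a nonsingular planar pair $F=(F_0,F_1)$. The invariant fields used below are in the spirit of the Sturmian condition of Bousch \cite{Bou,BM} and of the splitting over extremal sets in Morris \cite{Mo10}.

A \emph{frame} for $F$ consists of H\"older columns $\xi_\theta$ and rows $\ell_\theta$ such that, with $a=s(\theta)$,
\[
F_a\xi_\theta=\xi_{R\theta},\qquad \ell_{R\theta}F_a=\ell_\theta,\qquad \ell_\theta\xi_\theta=1.
\]
Suppose that $F$ has a frame and that its products along admissible words are bounded. For $j\ne-1,0$ we have $[\ell]_j=[\ell]_{j+1}F_{s(t_j)}$ and $[\xi]_{j+1}=F_{s(t_j)}[\xi]_j$. Since jumps tend to zero, $[\ell]_j=0$ for $j>0$ and $[\xi]_j=0$ for $j<0$. Write $\ell^{(m)}=[\ell]_{-m}$ for $m\ge1$, and similarly for other functions. The row $\ell^{(m)}$ annihilates $\xi_{t_{-m}}$, so there are numbers $\kappa_m$ with
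\begin{equation}\label{kappa}
\ell^{(m+1)}=\ell^{(m)}F_{c_m},\qquad \ell^{(m)}=\kappa_m\det(\xi_{t_{-m}},\,\cdot\,),\qquad \kappa_{m+1}=\kappa_m\det F_{c_m}.
\end{equation}
Put
\[
\lambda=|\det F_0|^{1-\gamma}|\det F_1|^\gamma,\qquad D=\det(\xi_{t_1^-},\xi_{t_1^+}).
\]
Then $|\det F_v|\asymp\lambda^{|v|}$ for admissible $v$. Define $e_\theta$ by $\ell_\theta e_\theta=0$ and $\det(\xi_\theta,e_\theta)=1$. We have $F_ae_\theta=(\det F_a)e_{R\theta}$, and so
\begin{equation}\label{align}
\|(I-\xi_\theta\ell_\theta)F_v\|\le C\lambda^{|v|}\qquad\text{if $v$ is a past of $\theta$}.
\end{equation}

Now take any word $w$, a trajectory $x_i=F_{w_i}x_{i-1}$, and $V_i=\ell_{\theta_i}x_i$. Since $V_i=\ell_{\theta_i'}x_{i-1}$, formulas (\ref{jump}) and (\ref{kappa}) give the exact identity
\begin{equation}\label{cost}
V_{i-1}-V_i=\sum_{\text{defects }(i,j)}\varepsilon\,\ell^{(j)}x_{i-1}=\sum_{\text{defects }(i,j)}\varepsilon\,\ell^{(m)}x_{i_*}.
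\end{equation}
Suppose that $\lambda<1$, that $\|x_i\|\le C$ for all $i$, and that $w$ is $M$-admissible. For a defect with $i_*\ge M$, we have $x_{i_*}=V_{i_*}\xi_{\theta_{i_*}}+O(\lambda^M)$ by (\ref{align}) and Lemma~\ref{defects}(a). Lemma~\ref{defects}(d) then gives, for either sign,
\begin{equation}\label{term}
\varepsilon\,\ell^{(m)}x_{i_*}=\kappa_m\bigl(DV_{i_*}+o(1)\bigr),\qquad\text{uniformly as }M\to\infty.
\end{equation}

\begin{lem}\label{planar}
Let $F$ be a planar $\gamma$-Sturmian pair with joint spectral radius one. Then $\lambda<1$, and there is a norm with $\|F_0\|,\|F_1\|\le1$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $L$ there is an $N$ such that $\|F_w\|\le\frac12$ whenever $w$ has $N$ disjoint inadmissible factors of length at most $L$.
\item[(b)] After each $F_a$ is multiplied by a suitable sign, $F$ has a frame.
\item[(c)] We have $\det F_a>0$ for $a=0,1$, and $\kappa_mD>0$ for all $m$. Thus $\kappa_mD\asymp\lambda^m$.
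\item[(d)] For every large $L$ there is a $C_L$ such that $E_\lambda(w)\le C_L$ whenever $w$ is $L$-admissible and $\|F_w\|>\frac12$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\det F_a|\le\rho(F_a)^2<1$. The products are bounded by (\ref{dhhx}), so we may use the norm $x\mapsto\sup_w\|F_wx\|$.

(a) For words $v$ containing an inadmissible factor of length at most $L$, the radii $\rho(F_v)$ are bounded away from one. Hence $\|(I-F_v)^{-1}\|\le C'$ for a constant $C'$ depending on $L$. Suppose $\|x\|=1$ and $\|F_wx\|>\frac12$. The states reached from $x$ at the ends of the $N$ factors lie in the unit ball, at mutual distances at least $1/(2C')$. This bounds $N$.

(b) There are products of norm one of every length, and all their subproducts have norm one. By (a) they include arbitrarily long admissible words. By minimality, $\|F_v\|=1$ for every admissible $v$. Compactness now gives, along the full orbit of each $\theta$, a trajectory of unit columns and a dual trajectory of unit rows whose pairing is always one.

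If two points share a past of length $n$, any two such columns at these points have determinant $O(\lambda^n)$. So they agree up to sign and an error $O(\lambda^n)$. The same holds for rows and futures. In particular, the column and row at a point are unique up to a common sign. Choosing this sign consistently on each of finitely many small intervals gives H\"older unit fields with $\ell_\theta\xi_\theta=1$ and
\[
F_a\xi_\theta=(-1)^{f(\theta)}\xi_{R\theta},\qquad \ell_{R\theta}F_a=(-1)^{f(\theta)}\ell_\theta,
\]
where $f$ is locally constant and integer valued. Apply Lemma~\ref{cohom} with $\chi=(1,1)$. Multiply both fields by $(-1)^u$ and $F_a$ by $(-1)^{\beta_a}$.

(c) If $\kappa_1=0$ or $[\xi]_1=0$, then $\ell$ or $\xi$ is constant by (\ref{jump}), and $F_0$ has the eigenvalue one. So both are nonzero. The row $\ell_{t_1}$ equals one on both vectors $\xi_{t_1^\pm}$, whence $D\ne0$.

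Let $p/q\in\mathcal F_k$ and $m=q-1$, so that $t_{-m}-t_1=p-q\gamma$. Suppose that $t_{-m}<t_1$. The fields have unit norm, so $\ell_{t_{-m}^-}\xi_{t_1^+}\le1=\ell_{t_1}\xi_{t_1^+}$. Therefore
\[
0\le\sum_{j\ge1:\ t_{-m}\le t_{-j}<t_1}\kappa_j\det(\xi_{t_{-j}},\xi_{t_1^+})=\kappa_m(D+o(1))\qquad(k\to\infty).
\]
Indeed, the other indices satisfy $j>m$ by best approximation. Their distance from $m$ tends to infinity, since $(j-m)\gamma$ is within $|p-q\gamma|$ of an integer, and $|\kappa_j|\asymp\lambda^j$. If $t_{-m}>t_1$, the same argument applies with $\ell_{t_{-m}^+}$ and $\xi_{t_1^-}$. In both cases $\kappa_mD>0$ for large $k$.

The word $c_1\dotsm c_{q-2}$ has $\lfloor(q-1)\gamma\rfloor=p-1$ ones. By (\ref{kappa}), the sign of $(\det F_0)^{q-p}(\det F_1)^p$ is thus the same for the three fractions in $\mathcal F_k$. One of these three signs is the product of the other two, so all are positive. As the exponents cover the nonzero classes modulo $2$, both determinants are positive. Hence all $\kappa_m$ have the same sign.

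(d) Choose a trajectory with $\frac12<\|x_i\|\le1$ throughout. For large $L$ and $i\ge L$, we have $|V_i|\ge\frac13$ by (\ref{align}), and $|V_i-V_{i-1}|<\frac13$ by (\ref{cost}) and Lemma~\ref{defects}(c). So we may assume that $V_i\ge\frac13$ for all $i\ge L$. By (\ref{term}) and (c), each defect with $i_*\ge L$ contributes at least $c\lambda^m$ to (\ref{cost}). The sum of $\lambda^m$ over the other defects is bounded in terms of $L$. Since $|V_i|\le1$, summing (\ref{cost}) over $i$ proves the claim.
\end{proof}

We next verify Definition~\ref{def} for pairs of the kind studied by Kozyakin \cite{Koz}. That their optimal laws are Sturmian is known. What we need is the uniform condition in the definition, together with the signs of the jumps.

\begin{prop}\label{exist}
Let $0<d_0,d_1\le1\le\omega$ and
\[
A_0=\begin{pmatrix}d_0&\omega\\0&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0\\\omega&d_1\end{pmatrix}.
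\]
For every irrational $\gamma\in(0,1)$, some positive multiples $F_a$ of $A_a$ form a $\gamma$-Sturmian pair with joint spectral radius one. This pair has a frame with positive entries for which $\kappa_mD>0$, and for which $\ell^{(m)}$ and $[\xi]_m$ have the sign pattern $(+,-)$, for all $m\ge1$.
\end{prop}

\begin{proof}
A product involving both letters is positive, and every long admissible word involves both. Positive matrices strictly contract Hilbert's projective metric \cite{Bir}. So the pasts of $\theta$ determine a positive unit column $\xi^0_\theta$, and its futures determine a positive row direction, both H\"older in $\theta$. Write $A_{s(\theta)}\xi^0_\theta=\exp(f(\theta))\,\xi^0_{R\theta}$, and apply Lemma~\ref{cohom} with $\chi=(1,1)$. Put $F_a=\exp(-\beta_a)A_a$ and $\xi=\exp(-u)\xi^0$, and scale the rows so that $\ell\xi=1$. This is a frame. By positivity, the admissible products have norms bounded above and below.

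The row $\ell^{(1)}=\ell_{t_1}(F_0F_1-F_1F_0)$ has pattern $(+,-)$, because
\[
A_0A_1-A_1A_0=\begin{pmatrix}\omega^2&(d_1-1)\omega\\(1-d_0)\omega&-\omega^2\end{pmatrix}.
\]
Thus all $\kappa_m$ are negative and all $\ell^{(m)}$ have this pattern. Since $\kappa_m\to0$, we have $\lambda<1$.

The matrix $F_0$ sends positive vectors to vectors whose first entry is the larger, and $F_1$ sends them to vectors whose second entry is the larger. Hence $D<0$, and so $\det(\xi_{t_m^-},[\xi]_m)<0$ for all $m\ge1$. As the positive row $\ell_{t_m}$ annihilates $[\xi]_m$, its pattern is $(+,-)$.

Take any word $w$ of length $n$ and $x_0=(1,1)^T$. Then $V_n\asymp\|x_n\|\asymp\|F_w\|$. For a defect with $i_*>0$, Lemma~\ref{defects}(d) puts $x_{i_*}$ and $\xi_{t_{-m}}$ on opposite sides of the diagonal, with the first entry of $x_{i_*}$ the larger exactly when $\varepsilon=1$. The field $\xi$ stays away from the diagonal by compactness. Thus $\varepsilon\ell^{(m)}x_{i_*}\ge c\lambda^m\|x_{i_*}\|$, and (\ref{cost}) gives
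\[
V_n+c\sum_{\text{defects with }i_*>0}\lambda^m\|x_{i_*}\|\le C.
\]
So all products are bounded, and the joint spectral radius is one. It follows that $\|x_{i_*}\|\ge c\|x_n\|$, and hence that
\[
\|F_w\|\,\bigl(1+E_\lambda(w)\bigr)\le C.
\]
If $w$ contains an inadmissible word $v$, then $E_\lambda(w^N)\ge N\lambda^{|v|}$ by Lemma~\ref{defects}(b). Therefore $\rho(F_w)^N\le\frac12$ for an $N$ depending only on $v$.
\end{proof}

\section{Sturmian type implies a growth gap in dimension four}\label{sec4}

This section proves Theorem~\ref{gap}. Let $S$ be a $\gamma$-Sturmian pair of $4\times4$ matrices with unbounded products, and put it in block triangular form with irreducible diagonal blocks.

By the Berger--Wang formula \cite{BW}, the joint spectral radius equals $\sup_w\rho(S_w)^{1/|w|}$, so it is at most one. An irreducible pair with joint spectral radius at most one has bounded products \cite{El}. If the products of all but one diagonal block decayed exponentially, those of $S$ would be bounded. Blocks of size one do decay exponentially. Hence there are exactly two blocks, both planar, $\gamma$-Sturmian, and of joint spectral radius one.

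Changing the sign of $S_a$ does not affect $g$. By Lemma~\ref{planar} we may therefore assume that
\begin{equation}\label{form}
S_a=\begin{pmatrix}F_a&B_a\\0&\chi_aG_a\end{pmatrix},\qquad \chi_a=\pm1,
\end{equation}
where $F$ and $G$ have frames $(\xi,\ell)$ and $(\eta,h)$ and satisfy the conclusions of that lemma. The rest of this section applies to every pair of this form. We mark the constants of the two blocks by $F$ and $G$, and put $\lambda=\max(\lambda_F,\lambda_G)$. The field $e_\theta$ is that of $G$.

\subsection{A normal form for the coupling}

Let $(u,\beta)$ be any normalized solution of (\ref{coh}) for $f(\theta)=\ell_{R\theta}B_{s(\theta)}\eta_\theta$.

\begin{lem}\label{normal}
There are H\"older rows $r_\theta$, with $[r]_j=0$ for $j>0$, such that
\begin{equation}\label{req}
\ell_{R\theta}B_a+\chi_ar_{R\theta}G_a=r_\theta+\beta_ah_\theta,\qquad a=s(\theta).
\end{equation}
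Their jumps satisfy $r^{(m)}=\tau_mh^{(m)}+O(\lambda^m)$ and $r^{(m)}=O(m\lambda^m)$, where
\begin{equation}\label{tau}
\tau_{m+1}=\chi_{c_m}\tau_m-\beta_{c_m}+\frac{\kappa_m^F}{\kappa_m^G}\,\psi_0(t_{-m-1}^+),\qquad
\psi_0(\theta)=\frac{\det(\xi_{R\theta},B_{s(\theta)}e_\theta)}{\det G_{s(\theta)}}.
\end{equation}
If $\beta=0$ and $\gamma$ is badly approximable, then one of the following holds:
\begin{enumerate}
\item[(i)] $r^{(m)}=O(\lambda^m\log m)$;
\item[(ii)] $\lambda_F=\lambda_G$, $\chi=(1,1)$, and $\tau_m/m$ has a nonzero limit.
\end{enumerate}
\end{lem}

\begin{proof}
Set $r_\theta\eta_\theta=u(\theta)$, so that (\ref{req}) holds on $\eta_\theta$. On $e_\theta$ the equation reads
\[
r_\theta e_\theta=\ell_{R\theta}B_ae_\theta+\chi_a(\det G_a)\,r_{R\theta}e_{R\theta}.
\]
Iteration solves it by a geometrically convergent series, whose sum is H\"older.

Taking jumps in (\ref{req}) gives $[r]_j=\pm[r]_{j+1}G_{s(t_j)}$ for $j>0$, so these jumps vanish. For $m\ge1$ and $a=c_m$ it gives
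\begin{equation}\label{rjump}
r^{(m+1)}+\beta_ah^{(m+1)}=\ell^{(m)}B_a+\chi_ar^{(m)}G_a.
\end{equation}
Evaluate this on $\eta_{t_{-m-1}}$. The numbers $|r^{(m)}\eta_{t_{-m}}|$ change by $O(\lambda_F^m)$ at each step and tend to zero, so they are $O(\lambda_F^m)$. Put $\tau_m=r^{(m)}e_{t_{-m}^+}/\kappa_m^G$. Then $r^{(m)}-\tau_mh^{(m)}$ annihilates $e_{t_{-m}^+}$, and so it is $O(\lambda^m)$.

Evaluating (\ref{rjump}) on $e_{t_{-m-1}^+}$ gives (\ref{tau}). Since $|\kappa^F_m/\kappa^G_m|\asymp(\lambda_F/\lambda_G)^m$, we get $\tau_m\lambda_G^m=O(m\lambda^m)$. This improves to $O(\lambda^m)$ if $\beta=0$ and $\lambda_F\ne\lambda_G$.

Finally let $\beta=0$ and $\lambda_F=\lambda_G$. Then $\log(\det F_a/\det G_a)=\vartheta(a-\gamma)$ for some $\vartheta$. As $\sum_{i<m}(c_i-\gamma)=t_{-m}-t_{-1}$, we have $\kappa^F_m/\kappa^G_m=K\exp(\vartheta t_{-m})$ for a constant $K$. Hence
\[
\tau_m=\pm\tau_1+\Sigma_{m-1}\psi(t_{-m}^+),\qquad \psi(\theta)=K\exp(\vartheta R\theta)\,\psi_0(\theta).
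\]
The function $\psi$ has bounded variation, so Lemma~\ref{DK} gives (i) or (ii).
\end{proof}

Let $(x_i,y_i)$ be a trajectory of (\ref{form}) along $w$, with initial norm $O(1)$. Put
\[
W_i=\ell_{\theta_i}x_i+r_{\theta_i}y_i,\qquad U_i=h_{\theta_i}G_{w_1\dotsm w_i}y_0 .
\]
By (\ref{cost}) for $G$, the total variation of $(U_i)$ is $O(E_\lambda(w))$. By (\ref{req}) and (\ref{jump}),
\[
W_i-W_{i-1}=\chi(w_1\dotsm w_{i-1})\beta_{w_i}U_i-\sum_{\text{defects }(i,j)}\varepsilon\bigl(\ell^{(j)}x_{i-1}+r^{(j)}y_{i-1}\bigr).
\]
Move each defect term back to its origin by (\ref{kappa}) and (\ref{rjump}). This produces at most $m$ extra terms of the form $\pm\beta_ah^{(m)}y_{i_*}$. For $n=|w|$ we obtain
\begin{equation}\label{main}
W_n-W_0=\sum_{i=1}^n\chi(w_1\dotsm w_{i-1})\beta_{w_i}U_i-\sum_{\text{defects}}\Bigl(\varepsilon\,r^{(m)}y_{i_*}+O\bigl(\lambda^m\|x_{i_*}\|+\|\beta\|m\lambda^m\bigr)\Bigr).
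\end{equation}

\subsection{Upper bounds}

\begin{lem}\label{upper}
\begin{enumerate}
\item[(a)] If $\beta=0$, then $g(n)\le C\bigl(1+\max_{m\le C\log n}\lambda^{-m}\|r^{(m)}\|\bigr)$ for $n\ge2$.
\item[(b)] If $\beta\ne0$ has order $\nu$ and $\gamma$ is badly approximable, then $g(n)=O(n/(\log n)^\nu)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $H$ be one of $F,G$ with $\lambda_H=\lambda$. Fix a large $L$, and take $N$ and $C_L$ from Lemma~\ref{planar} for $H$. Call $w$ \emph{good} if it is $L$-admissible and $E_\lambda(w)\le C_L$, with $\theta_0=0$. Prefixes of good words are good. We first show that
\begin{equation}\label{Phi}
g(n)\le C\Phi(n),\qquad \Phi(n)=\max_{w\text{ good},\ |w|\le n}\Bigl(1+|b(w)|+\sum_{\text{defects}}\bigl(\|r^{(m)}\|+\|\beta\|m\lambda^m\bigr)\Bigr).
\end{equation}

Let $w$ be good with $|w|\le n$. The $y_i$ are bounded. So for $i\ge L$ we have $x_i=F_vx_{i-L}+O_L(1)$, where $v$ is the past of $\theta_i$ of length $L$. For large $L$, (\ref{align}) gives
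\[
\|x_i\|\le C|W_i|+\tfrac12\|x_{i-L}\|+O_L(1).
\]
Thus $\bar x_i=\max_{l\le i}\|x_l\|$ is at most $C(1+\max_{l\le i}|W_l|)$. The sequence $(U_i)$ has variation $O(1)$, so summation by parts bounds the first sum in (\ref{main}) by $C\Phi(n)$. Applying (\ref{main}) to all prefixes gives
\[
\bar x_i\le C\Phi(n)+C\sum_{l\le i}\pi_l\,\bar x_{l-1},
\]
where $\pi_l$ is the sum of $\lambda^m$ over the defects at step $l$. Since $\sum\pi_l\le C_L$, the discrete Gronwall inequality yields $\|S_w\|\le C\Phi(n)$.

Cut an arbitrary word of length at most $n$ into pieces, each consisting of the longest good prefix of what remains and the next letter, if there is one. The product over each piece has norm $O(\Phi(n))$. Every piece but the last either contains an inadmissible factor of length at most $L$, or has an $H$-product of norm at most $\frac12$, by Lemma~\ref{planar}(d). So the $H$-product over any $N$ consecutive such pieces has norm at most $\frac12$.

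The upper right block of the whole product is a sum over the pieces. Each term is the upper right block of one piece, multiplied on the left by the later $F$-products and on the right by the earlier $\pm G$-products. The sum is therefore dominated by a geometric series, which proves (\ref{Phi}).

It remains to estimate $\Phi(n)$. For a large constant $C'$, the depths above $C'\log n$ contribute at most $Cn\sum_{m>C'\log n}m^2\lambda^m=O(1)$ to the sum over defects. The other depths contribute at most
\[
C_L\max_{m\le C'\log n}\bigl(\lambda^{-m}\|r^{(m)}\|+\|\beta\|m\bigr).
\]
This proves (a), and shows that the sum is always $O(\log n)$.

For (b), let $M=\lfloor\log n/(2\log\lambda^{-1})\rfloor$. A good word has at most $C_L\sqrt n$ defects of depth below $M$. Deleting the steps that carry them leaves $O(\sqrt n)$ factors, all $M$-admissible by Lemma~\ref{defects}(b). By Lemma~\ref{drift}(b), $b(w)=O(n/M^\nu+M\sqrt n)=O(n/(\log n)^\nu)$.
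\end{proof}

\subsection{Lower bounds}

\begin{lem}\label{lower}
The following hold for large $k$.
\begin{enumerate}
\item[(a)] If $\beta\ne0$ has order $\nu$, then $g(n)\ge cn/M_k^\nu-CM_k$ for all $n\le\lambda^{-M_k/3}$.
\item[(b)] Let $\beta=0$, $\lambda_F=\lambda_G$ and $\chi_0=\chi_1$, and let $\gamma$ be badly approximable. If $\chi_0^{q_k}=1$, then $g(n)\ge c|\tau_{M_k}|$ for all $n\ge\lambda^{-2M_k}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $M=M_k$. In both parts start from $(x_0,y_0)=(0,\eta_{\theta_0})$, so that $U_0=1$.

(a) Let $w$ be the prefix of length $n$ of the law in Lemma~\ref{drift}(a), and let $\theta_0$ have the first $M$ letters of that law as a future. All depths are then at least $M$. Since $\|x_i\|=O(n)$, the sum over defects in (\ref{main}) is $O(n^2M^2\lambda^M)=O(1)$. Also $U_i=1+O(nM\lambda^M)$. Hence $W_n=b(w)+O(1)$, and $|W_n|\le Cg(n)$.

(b) Take $w$ and $\theta_0$ from Lemma~\ref{test}, with $\delta$ so small that all $U_i\ge\frac12$. Then $|w|\le n$. In (\ref{main}), the terms $r^{(m)}y_{i_*}$ of the defects that are not main add up to $o(1)$. For a main defect, Lemma~\ref{normal} and (\ref{term}) give
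\[
\varepsilon\,r^{(M)}y_{i_*}=\chi_0^{i_*}\,\tau_M\,\kappa_M^G\bigl(D_GU_{i_*}+o(1)\bigr)+O(\lambda^M).
\]
The sign $\chi_0^{i_*}$ is the same for all main defects, and there are at least $\frac12\delta\lambda^{-M}$ of them. So these terms add up to at least $c|\tau_M|-C$ in absolute value. Everything else in (\ref{main}) is $O(g(n))$, and $g(n)\ge1$.
\end{proof}

With these lemmas we can prove the first main result.

\begin{proof}[Proof of Theorem~\ref{gap}]
If $g$ is bounded there is nothing to prove, so assume (\ref{form}).

(1) If $\beta=0$, then $g(n)=O(\log n)$ by Lemmas~\ref{normal} and~\ref{upper}(a). If $\beta\ne0$, Lemma~\ref{lower}(a) gives $g(n)\ge cn/(\log n)^2$ at the times $n=\lfloor\lambda^{-M_k/3}\rfloor$.

(2) The ratios $M_{k+1}/M_k$ are now bounded. Suppose that $\beta\ne0$. The least $k$ with $n\le\lambda^{-M_k/3}$ has $M_k\asymp\log n$. Hence Lemmas~\ref{lower}(a) and~\ref{upper}(b) give $g(n)\asymp n/(\log n)^\nu$.

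Suppose that $\beta=0$. In case (i) of Lemma~\ref{normal}, Lemma~\ref{upper}(a) gives $g(n)=O(\log\log n)$. In case (ii), apply Lemma~\ref{lower}(b) with the largest $k$ such that $\lambda^{-2M_k}\le n$. It gives $g(n)\ge c\log n$, and so $g(n)\asymp\log n$.
\end{proof}

\section{Examples in dimensions four and five}\label{sec5}

In this section $\gamma$ is badly approximable, and $F$ is a pair from Proposition~\ref{exist} with its positive frame $(\xi,\ell)$. All the pairs below are $\gamma$-Sturmian, because their diagonal blocks are.

\subsection{The five rates}

\begin{proof}[Proof of Theorem~\ref{rates}]
The pairs have the form (\ref{form}), with $G=F$, $B_a=F_aX_a$ and $f(\theta)=\ell_\theta X_{s(\theta)}\xi_\theta$. In the first three rows we may take $u=0$. Then $\beta$ is $(1,1)$, $(0,1)$ and $(-\gamma,1-\gamma)$, of orders $0$, $1$ and $2$. The proof of Theorem~\ref{gap} gives the stated rates.

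In the last two rows $X_a=X-\beta_a'I$ with $\operatorname{tr}X=0$; we have added a prime to the constants in the table. Choose $(u,\beta')$ to solve (\ref{coh}) for the function $f_X=\ell X\xi$. Then $f=u-\chi_s\,u\circ R$, so the pair has $\beta=0$. Computing a trace in the basis $(\xi_\theta,e_\theta)$ gives
\[
f(\theta)+\psi_0(\theta)=\operatorname{tr}X_{s(\theta)}=-2\beta'_{s(\theta)}.
\]
The signed sums of $f$ telescope. So (\ref{tau}) yields
\begin{equation}\label{taub}
\tau_m=-2b'(c_{m-1}\dotsm c_1)+O(1),
\end{equation}
where $b'$ is the sum $b$ formed with $\beta'$.

In the fourth row, $(1-\gamma)\beta_0'+\gamma\beta_1'=\int_0^1f_X>0$, since the frame is positive. Thus $\tau_m/m$ has a nonzero limit, and $g(n)\asymp\log n$.

In the fifth row $\chi=(-1,-1)$, so case (i) of Lemma~\ref{normal} holds and $g(n)=O(\log\log n)$. For the lower bound we first show that $\beta'\ne0$. The sign patterns in Proposition~\ref{exist} give $[f_X]_j>0$ for all $j\ne0$. The sum of all the jumps is zero, so
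\[
\sum_{j\in\mathbb Z}(-1)^j[f_X]_j=-2\sum_{j\text{ odd}}[f_X]_j<0.
\]
This alternating sum vanishes for $u+u\circ R$, and it equals $2(\beta_0'-\beta_1')$ for the function $\beta'_s$. With the normalization $\beta_0'=0$ we thus have $\beta_1'\ne0$. Put $A(v)=\sum_i(-1)^iv_i$. Then (\ref{taub}) becomes
\[
|\tau_m|=2\,|\beta_1'|\,|A(c_1\dotsm c_{m-1})|+O(1).
\]

For $\gamma=\sqrt2-1=[0;2,2,\dotsc]$, the sequence $c_1c_2\dotsm$ is the limit of the standard words $v_0=0$, $v_1=01$, $v_{k+1}=v_kv_kv_{k-1}$ \cite[Chapter~2]{Lot}. The length $q_k$ of $v_k$ is even exactly when $k$ is odd. Hence
\[
A(v_{k+1})=\begin{cases}2A(v_k)+A(v_{k-1}),&k\text{ odd},\\A(v_{k-1}),&k\text{ even}.\end{cases}
\]
It follows that $A(v_k)=1$ for odd $k$ and $A(v_k)=k$ for even $k$. For odd $k$, the prefix $v_{k+1}v_k$ has length $M_k+1$, and $A(v_{k+1}v_k)=k$. So $|\tau_{M_k}|\asymp k\asymp\log M_k$ along the odd $k$. For these $k$ the number $q_k$ is even, and Lemma~\ref{lower}(b) gives $g(n)\ge c\log\log n$.
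\end{proof}

\subsection{Every exponent in dimension five}

We insert a slowly decaying scalar between two copies of $F$. A defect of depth $m$ still costs about $\lambda^m$, but it can now gain about $\mu^m$, with $\mu>\lambda$.

\begin{proof}[Proof of Theorem~\ref{five}]
Put $\mu=\lambda^{1-\alpha}$, $P=(1,0)^T$ and $Q=(1,0)$. Define H\"older functions
\[
\varphi_\theta=\sum_{j\ge0}\mu^j\ell_{R^{j+1}\theta}P,\qquad \zeta_\theta=\sum_{j\ge0}\mu^jQ\xi_{R^{-j-1}\theta}.
\]
We have $[\varphi]_j=0$ for $j\ge0$ and $[\zeta]_j=0$ for $j\le0$. Both $\ell^{(j)}$ and $[\xi]_j$ are $O(\lambda^j)$, the latter because $[\xi]_1$ is a multiple of $e_{t_1}$. Also $[\ell]_0=-\sum_{j\ge1}\ell^{(j)}$ and $[\xi]_0=-\sum_{j\ge1}[\xi]_j$. Hence, as $m\to\infty$,
\begin{equation}\label{K}
\frac{\varphi^{(m)}}{\mu^{m-1}}\to K_1=\sum_{j\ge1}(\mu^{-j}-1)\,\ell^{(j)}P,\qquad
\frac{[\zeta]_m}{\mu^{m-1}}\to K_2=\sum_{j\ge1}(\mu^{-j}-1)\,Q[\xi]_j.
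\end{equation}
Both limits are positive by Proposition~\ref{exist}.

The construction in Lemma~\ref{normal}, with $\varphi_{R\theta}Q$ in place of $\ell_{R\theta}B_a$, gives $\beta$ and H\"older rows $r_\theta$ such that
\[
\varphi_{R\theta}Q+r_{R\theta}F_a=r_\theta+\beta_a\ell_\theta,\qquad a=s(\theta),
\]
and $[r]_j=0$ for $j>0$. Our example is
\[
S_a=\begin{pmatrix}F_a&P&-\beta_aF_a\\0&\mu&Q\\0&0&F_a\end{pmatrix},\qquad\text{with lower block}\quad T_a=\begin{pmatrix}\mu&Q\\0&F_a\end{pmatrix}.
\]
The products of $T$ are bounded. Put $\Gamma_\theta=(\varphi_\theta,r_\theta)$ and $Y_\theta=\bigl(\begin{smallmatrix}\zeta_\theta\\\xi_\theta\end{smallmatrix}\bigr)$. Then
\[
(\ell_{R\theta},\Gamma_{R\theta})S_a=(\ell_\theta,\Gamma_\theta),\qquad T_aY_\theta=Y_{R\theta}.
\]
Taking jumps gives $r^{(m+1)}=r^{(m)}F_{c_m}+O(\mu^m)$. Evaluate this on $\xi$ and sum from infinity; evaluate it on $e$ and use $\lambda<\mu$. The result is $r^{(m)}=O(\mu^m)$. Therefore
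\begin{equation}\label{Gamma}
\Gamma^{(m)}=O(\mu^m),\qquad \Gamma^{(m+1)}=\Gamma^{(m)}T_{c_m}+O(\lambda^m),\qquad \Gamma^{(m)}Y_{t_{-m}}=O(\lambda^m),
\end{equation}
where the last estimate follows from the second by summing from infinity.

For a trajectory $(x_i,y_i)\in\mathbb R^2\times\mathbb R^3$ put $W_i=\ell_{\theta_i}x_i+\Gamma_{\theta_i}y_i$. As in (\ref{cost}),
\begin{equation}\label{main5}
W_0-W_{|w|}=\sum_{\text{defects}}\varepsilon\bigl(\ell^{(m)}x_{i_*}+\Gamma^{(m)}y_{i_*}\bigr).
\end{equation}

\emph{Upper bound.} The proof of (\ref{Phi}) applies with $H=F$ and with (\ref{main5}) in place of (\ref{main}), since it then uses only the boundedness of the products of the lower block. It bounds $g(n)$ by a constant times the maximum of $1+\sum_{\text{defects}}\mu^m$ over good words of length at most $n$. Splitting the sum at the depth $M=\lceil\log n/\log\lambda^{-1}\rceil$ gives
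\[
g(n)\le C\bigl((\mu/\lambda)^M+nM\mu^M\bigr)=O(n^\alpha\log n).
\]

\emph{Lower bound.} Let $M=M_k$, take $w$ and $\theta_0$ from Lemma~\ref{test}, and start from $(0,Y_{\theta_0})$. Put $U_i=(0,\ell_{\theta_i})y_i$. By (\ref{cost}), all $U_i\ge\frac12$ if $\delta$ is small.

The planes $\ker(0,\ell_\theta)$ are carried to one another by $T$ along orbits of $R$, and they are contracted exponentially. So a main defect has $y_{i_*}=U_{i_*}Y_{\theta_{i_*}}+o(1)$ as $k\to\infty$. By Lemma~\ref{defects}(d), $\varepsilon(Y_{\theta_{i_*}}-Y_{t_{-M}})=[Y]_1+o(1)$. Together with (\ref{Gamma}) this gives
\[
\varepsilon\,\Gamma^{(M)}y_{i_*}=U_{i_*}\,\Gamma^{(M)}[Y]_1+o(\mu^M).
\]
For fixed $N$ and large $k$, the points $t_{-M}$ and $t_1$ share a future of length $N$. Hence (\ref{Gamma}) also gives
\[
\Gamma^{(M)}[Y]_1=\Gamma^{(M-N)}[Y]_{N+1}+O_N(\lambda^M)=\varphi^{(M-N)}[\zeta]_{N+1}+O(\mu^{M-N}\lambda^N)+O_N(\lambda^M).
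\]
Letting $k\to\infty$ and then $N\to\infty$, we find from (\ref{K}) that $\mu^{1-M}\Gamma^{(M)}[Y]_1\to K_1K_2>0$.

So the terms $\varepsilon\Gamma^{(m)}y_{i_*}$ of the main defects add up to at least $c(\mu/\lambda)^M$. By Lemma~\ref{test}(b), those of the other defects add up to $o((\mu/\lambda)^M)$. Everything else in (\ref{main5}) is $O(g(|w|))$. Consequently
\[
g\bigl(\lceil4M\lambda^{-M}\rceil\bigr)\ge c\,\lambda^{-\alpha M}\qquad(M=M_k,\ k\text{ large}).
\]
With the upper bound, this shows that $\limsup\log g(n)/\log n=\alpha$.
\end{proof}

\section{Concluding remarks}

For four-dimensional Sturmian pairs of badly approximable slope, we have found every growth order between $\log\log n$ and the linear bound of \cite{DHHX}. The three large orders are read off from the signs $\chi$ and the two numbers $\beta$ attached to the coupling. When $\beta$ vanishes, the growth drops at once to at most $\log n$. In dimension five every upper growth exponent in $(0,1)$ occurs.

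Two questions are left open. We do not know whether Theorem~\ref{gap}(1) holds for all periodically stable pairs of $4\times4$ matrices, without the Sturmian hypothesis. Nor have we determined which unbounded rates below $\log\log n$, if any, occur in the Sturmian class.

\begin{thebibliography}{99}

\bibitem{BW} M.A. Berger and Y. Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{Bir} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957), 219--227.

\bibitem{BTV} V.D. Blondel, J. Theys and A.A. Vladimirov, An elementary counterexample to the finiteness conjecture, SIAM J. Matrix Anal. Appl. 24 (2003), 963--970.

\bibitem{Bou} T. Bousch, Le poisson n'a pas d'ar\^etes, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 489--508.

\bibitem{BM} T. Bousch and J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, J. Amer. Math. Soc. 15 (2002), 77--111.

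\bibitem{CS} M.J. Colbrook and G. Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370.

\bibitem{DHHX} X. Dai, T. Huang, Y. Huang and M. Xiao, Chaotic characteristics of discrete-time linear inclusion dynamical systems, arXiv:1307.3818.

\bibitem{El} L. Elsner, The generalized spectral-radius theorem: an analytic-geometric proof, Linear Algebra Appl. 220 (1995), 151--159.

\bibitem{Gao} R. Gao, Lyapunov maximizing measures for balanced pairs of matrices, arXiv:2512.07340.

\bibitem{HMST} K.G. Hare, I.D. Morris, N. Sidorov and J. Theys, An explicit counterexample to the Lagarias--Wang finiteness conjecture, Adv. Math. 226 (2011), 4667--4701.

\bibitem{Her} M.R. Herman, Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations, Publ. Math. IH\'ES 49 (1979), 5--233.

\bibitem{JP} O. Jenkinson and M. Pollicott, Joint spectral radius, Sturmian measures, and the finiteness conjecture, arXiv:1501.03419.

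\bibitem{Koz} V.S. Kozyakin, Structure of extremal trajectories of discrete linear systems and the finiteness conjecture, Autom. Remote Control 68 (2007), 174--209.

\bibitem{Las} P. Laskawiec, Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices, arXiv:2406.16680.

\bibitem{Lot} M. Lothaire, Algebraic Combinatorics on Words, Cambridge University Press, 2002.

\bibitem{Mo10} I.D. Morris, A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory, Adv. Math. 225 (2010), 3425--3445.

\bibitem{Mo22} I.D. Morris, Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth, arXiv:2111.10225.

\bibitem{Mo24} I.D. Morris, A stability dichotomy for discrete-time linear switching systems in dimension two, SIAM J. Control Optim. 62 (2024).

\bibitem{MS} I.D. Morris and N. Sidorov, On a Devil's staircase associated to the joint spectral radii of a family of pairs of matrices, arXiv:1107.3506.

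\bibitem{PJ} V.Yu. Protasov and R.M. Jungers, Resonance and marginal instability of switching systems, arXiv:1411.0497.

\bibitem{VM} J. Varney and I.D. Morris, On marginal growth rates of matrix products, arXiv:2209.00449.

\end{thebibliography}
\end{document}
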